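# Random-Walk LoRA on Least Squares: Exponential Dependence on the Mixing Time at Stepsize $1/\sqrt T$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Random-walk LoRA trains two low-rank factors by passing them through a network for $T$ hops. At a stepsize of order $1/\sqrt T$, its stated stationarity guarantee is linear in the mixing time $\tau$, provided that the factors stay bounded. We show that this proviso can hide an exponential. On every large ring we construct a least-squares problem with normalized data whose error at that stepsize is $e^{\Theta(\tau)}/\sqrt T$ with probability at least $0.9$. This holds at rank one for $T\ge e^{C\tau}$ and an initialization scale polynomially small in $\tau$. The lower bound extends to every rank, with non-explicit thresholds. On the rank-one problem, independent node sampling gives error $O(1/\sqrt T)$, and full fine-tuning stays bounded along every path. Thus a logarithmic mixing time can already cost a power of $T$. We prove a matching asymptotic upper bound for least-squares problems with shared features, when the zero-residual set is regular and gradient flow converges to it. On that class, dividing the stepsize by $\sqrt\tau$ gives the rate $\sqrt{\tau/T}$.

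## I. Introduction

Low-rank adaptation (LoRA) fine-tunes a weight matrix $W_0$ by training the factors of an update $BA$ [2]. Chen et al. [1] proposed a decentralized version, RW-LoRA, in which one copy of the factors follows a random walk and takes gradient steps at the nodes it visits. They state a stationarity bound with leading term $\widetilde O(\tau/\sqrt T)$ for stepsizes up to $1/(4L\sqrt T)$, where $L$ is the smoothness constant. Unfactorized random-walk SGD achieves $\widetilde O(\sqrt{\tau/T})$ [3], and they attribute the gap to the coupling of $A$ and $B$.

Their bound treats the largest factor norms along the trajectory as constants. These norms are produced by the algorithm, so they may depend on the network. We show that they can be exponential in $\tau$, even for convex quadratic losses with a rank-one minimizer at distance one from $W_0$.

The cause is the order of the updates. Gradient steps for different measurements do not commute in the factors. Near the set of minimizers their commutators add up to a drift, whose speed is proportional to the correlation time of the labels. We design measurements that turn this drift into a rotation, and others that bend the set of minimizers into a spiral. The token then winds outward while the loss stays almost optimal.

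The contributions are as follows.

(i) We prove an exponential lower bound on the factors and on the stationarity error, for small initialization and stepsize (Theorem 1). Consequently, no stepsize $\eta\le1/\sqrt T$ that depends only on $T$ gives an error $\widetilde O(\mathrm{poly}(\tau)/\sqrt T)$ uniformly over normalized least-squares problems (Corollary 2).

(ii) For regular least-squares problems with shared features, we prove that the exponential order is the worst possible as $T\to\infty$, and that a graph-dependent stepsize removes it (Theorem 2).

## II. System Model

**Definition 1 (Walk and label variance).** Let $(v_j)_{j\ge0}$ be an irreducible aperiodic Markov chain on the nodes $[N]$, with any starting node. Let $P$ be its transition matrix, $\pi$ its stationary law, and $\tau=\tau_{\rm mix}(1/4)$ its mixing time. For $\xi:[N]\to[-1,1]$ with $\mathbb E_\pi\xi=0$, put
$$\nu_0=\mathbb E_\pi\xi^2,\qquad \nu=\nu_0+2\sum_{j\ge1}\mathbb E_\pi[\xi_{v_0}\xi_{v_j}].$$

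One always has $\nu=O(\tau)$. The nodes share $M$ measurement matrices $X_i\in\mathbb R^{d_1\times d_2}$, and node $v$ holds labels $y_v\in\mathbb R^M$. The objectives are
$$f_v(W)=\tfrac12\sum_i\big(\langle X_i,W-W_0\rangle-y_{v,i}\big)^2,\qquad f=\mathbb E_{v\sim\pi}f_v. \tag{1}$$
Write $\bar y=\mathbb E_\pi y_v$ and $\zeta_v=y_v-\bar y$. Norms are Euclidean or Frobenius unless marked otherwise. The letters $c,C$ denote positive absolute constants that may change between occurrences.

## III. Preliminaries on LoRA

### A. The RW-LoRA Iteration

Let $z=(B,A)\in\mathbb R^{d_1\times r}\times\mathbb R^{r\times d_2}$, and define
$$h_i(z)=\langle X_i,BA\rangle,\qquad e=h-\bar y,\qquad F=\tfrac12|e|^2 .$$
Then $F(z)$ equals $f(W_0+BA)$ up to a constant. We have $\nabla h_i(z)=H_iz$ for the symmetric operator $H_i(B,A)=(X_iA^\top,B^\top X_i)$. Let $J(z)$ have columns $H_iz$, and put $G=J^\top J$ and $\mathcal M=\{z:e(z)=0\}$.

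RW-LoRA starts from $B=0$ and a matrix $A$ with independent $\mathcal N(0,\sigma^2)$ entries. It takes $K$ steps per hop:
$$z_{t+1}=z_t+\eta J(z_t)(\zeta_t-e_t),\qquad 0\le t<KT, \tag{2}$$
where $\zeta_t=\zeta_{v_{\lfloor t/K\rfloor}}$ and $e_t=e(z_t)$. Its output is $z_{KT}=(B^{(T)},A^{(T)})$. The criterion of [1] is the expectation of
$$\mathcal E_T=\frac1T\sum_{j=1}^T\|\nabla F(z_{jK})\|^2 .$$

### B. LoRA without Bounded Factors

Mu and Klabjan [4] analyzed deterministic LoRA without a bound on the factors, and Wang, Liu and Lui [5] improved their rate. The latter also give a finite-variance oracle for which plain LoRA-SGD has infinite expected gradient norm. Our example has bounded noise and fails on most runs.

For independent sampling, Shou and Lei [6] prove the high-probability rate $\widetilde O(T^{-1/4})$. They obtain $O(T^{-1/2})$ under a bounded-sublevel-set condition, which our example does not satisfy. Razin and Cohen [7] showed that gradient flow on a matrix factorization can diverge in norm. In our example gradient flow converges, and the walk causes the growth.

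### C. Random-Walk Learning and Slow Dynamics

The lower bounds for Markovian SGD in [3], [8] are linear in the mixing or relaxation time. For independent noise, motion along a manifold of minimizers over $\eta^{-2}$ steps is described by Li, Wang and Arora [9], building on Katzenberger [10]. There, label noise leads toward flatter minimizers.

We borrow that viewpoint and use the classical Poisson-equation and perturbed-test-function methods [11], [12]. We need Markovian noise and polynomial error bounds, so we prove the averaging statement in full. Lie brackets appear in studies of training order [13], [14], and producing motion from out-of-phase oscillations is standard in control [15]. The new ingredient here is a least-squares problem that converts this motion into exponential growth.

## IV. The Spiral Instance

We identify $\mathbb R^2$ with $\mathbb C$, with the real inner product. Fix $n\ge2$ and take $d_1=2n+1$, $d_2=4$. A measurement is determined by its values on the matrices $ba^\top$, where
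$$b=(b_0,w_1,\dots,w_n)\in\mathbb R\times\mathbb C^n,\qquad a=(a_0,a_1,a_2)\in\mathbb R\times\mathbb R\times\mathbb C .$$
Define linear forms in $b$ by
$$m_0=b_0,\qquad m_k=b_0+nw_k\quad(0<k<n),\qquad m=m_n=b_0+w_n .$$
The problem $\mathcal P_n(\xi)$ has the following $M=2n+3$ measurements.

| Role | Measurement | Label at node $v$ |
|---|---|---|
| Anchor | $h_0=\frac12a_0b_0$ | $1/2$ |
| Rotation | $h_1=\frac15\langle a_2,m\rangle$ and $h_2=\frac25\langle a_2,\mathrm im\rangle$ | $\xi_v/2$ for both |
| Spiral, $1\le k\le n$ | real and imaginary parts of $\frac1{10n^2}\big[a_0m_k-(a_0+(1+\mathrm i)a_1)m_{k-1}\big]$ | $0$ |

The squared norms in the three groups sum to $1/4$, $3/5$ and at most $1/10$. Hence $\sum_i\|X_i\|^2\le1$, and also $|y_v|\le1$. Only the anchor contains the monomial $a_0b_0$.

At rank one, put $\alpha=a_1/a_0$ and $q=1+(1+\mathrm i)\alpha$. Since $|q|^2\ge1/2$, the set $\mathcal M$ is the surface
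$$a_0b_0=1,\qquad m_k=b_0q^k\ \ (1\le k\le n),\qquad a_2=0. \tag{3}$$
As $\alpha$ increases from zero, $q^n$ spirals outward. The surface contains the point $z_*$ with $a_0=b_0=1$ and all other coordinates zero.

## V. Theoretical Results

We state both theorems first. The assumptions of Theorem 2 follow the discussion.

**Theorem 1.** *There are absolute constants $c_0,C_0>0$ with the following property. Suppose $\nu\ge1$, $K\nu\ge C_0$, and*
$$1\le u:=\eta^2K^2\nu T\le \frac n{C_0},\qquad 0<\sigma\le n^{-C_0},\qquad \eta\le\Big(\frac{\sigma e^{-n}}{K\tau}\Big)^{C_0}. \tag{4}$$
*Run RW-LoRA with $r=1$ on $\mathcal P_n(\xi)$.*

*(a) With probability at least $0.9$,*
$$\min\{\|A^{(T)}\|,\|B^{(T)}\|\}\ge c_0e^{c_0u},\qquad \frac{c_0e^{c_0u}}{\eta KT}\le\mathcal E_T\le\frac{C_0e^{C_0u}}{\eta KT}.$$

*(b) If the nodes are instead drawn independently from $\pi$, with the same values of $\eta,K,T,u,\nu$ in the formulas, then $\mathcal E_T\le C_0e^{C_0u/\nu}/(\eta KT)$ with probability at least $0.9$.*

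*(c) Full fine-tuning from $W_0$, with any stepsize at most one, satisfies $\|W_t-W_0\|\le2$ for all $t$ and every sequence of nodes.*

*For each rank $r\ge2$, part (a) holds for all sufficiently small $\sigma$ and, given $\sigma$, all sufficiently small $\eta$. These thresholds depend on $n,r,K,\xi$ and the walk.*

**Theorem 2.** *Fix a problem (1), a rank, a walk, $K$, a number $S>0$, and an initial point $z_0$ with $B=0$. Let Assumptions 1 and 2 hold, and take $\eta=\sqrt{S/(KT)}$. For every $\epsilon>0$, with probability tending to one as $T\to\infty$,*
$$\eta KT\,\mathcal E_T\le F(z_0)+\tfrac18\|z_\infty\|^4\big(e^{CK\tau S}-1\big)+\epsilon .$$

First, the two theorems have exponents of the same order when $\nu\asymp\tau$, since $u=K\nu S$. Choosing $\eta=1/(K\sqrt{\tau T})$ in Theorem 2 gives
$$\mathcal E_T\le C(1+\|z_\infty\|^4)\sqrt{\tau/T}.$$
So the worst-case dependence on $\tau$ in this class is exponential at stepsize $1/(4\sqrt T)$, and at most a square root after tuning.

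Second, the example can be made to satisfy the loss assumptions of [1]. Replace half the squared residual norm in (1) by its Huber version with threshold $4$. The losses are then convex, nonnegative, $1$-smooth and $4$-Lipschitz. On the events used in our proofs, every node's residual has norm at most $4$, so the trajectory and $\mathcal E_T$ are unchanged. Thus the factor bounds in [1, Assumption 5] must be exponentially large, and they cannot be dropped from the guarantee.

Third, a small $\sigma$ corresponds to a wide layer. Appending zero columns to the $X_i$ changes neither $\mathcal E_T$ nor the motion of the original coordinates. The scaling $\sigma^2=1/d_2$ satisfies the condition on $\sigma$ once $d_2\ge n^{2C_0}$.

**Assumption 1 (Normalized data).** $\sum_i\|X_i\|^2\le1$, and $|y_v|\le1$ for all $v$.

**Assumption 2 (Regularity).** $G$ is positive definite on $\mathcal M$, and the gradient flow of $F$ from $z_0$ converges to a point $z_\infty\in\mathcal M$.

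By Sard's theorem, the condition on $G$ holds for almost every $\bar y$. Neither assumption concerns the random trajectory. Appendix B verifies both for $\mathcal P_n(\xi)$ at rank one, with $\|z_\infty\|\le2$ for most initializations.

## VI. Ring and Complete Graphs

On the lazy ring, the walk stays put with probability $1/2$ and otherwise moves to a uniform neighbor. The function $\xi_v=\cos(2\pi v/N)$ is an eigenfunction with eigenvalue $\lambda=\cos^2(\pi/N)$. Therefore $\nu=\frac{1+\lambda}{2(1-\lambda)}\asymp N^2\asymp\tau$ [16]. Both corollaries use these labels, $r=K=1$, and $\sigma=n^{-C_0}$.

**Corollary 1.** *For every large ring there is $n=O(\tau)$ such that, for $T\ge e^{C\tau}$ and $\eta=1/(4\sqrt T)$, the error on $\mathcal P_n(\xi)$ is $e^{\Theta(\tau)}/\sqrt T$ with probability at least $0.9$. Under independent sampling it is at most $C/\sqrt T$ with the same probability.*

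*Proof.* Apply Theorem 1 with $u=\nu/16$ and $n=\lceil C_0u\rceil$. ∎

In particular, a ring with $\tau\asymp\log T$ can have error at least $T^{-1/2+c}$. Smaller stepsizes that ignore the problem do not repair this.

**Corollary 2.** *Let $\eta=\eta(T)\le T^{-1/2}$ depend only on $T$, and let $p\ge0$. Suppose that the median of $\mathcal E_T$ on $\mathcal P_n(\xi)$ is $O(\tau^pT^{-\gamma})$, uniformly over lazy rings, $n\ge2$ and $T\ge\tau^2$. Then*
$$\gamma\le\frac12-\frac c{p+1}.$$

*Proof.* Let $\kappa_0$ be a small absolute constant. We may assume $\gamma>1/2-\kappa_0$.

First fix the ring and $n$. Initially $\|\nabla F\|=|a_0|/4$, and near $z_0$ each step has length $O(\eta)$. Hence the median of $\mathcal E_T$ is $\Omega(\min\{1,1/(\eta T)\})$. This forces $\eta=\Omega(T^{\gamma-1})$, and so $\gamma\le1/2$.

Now, for large $T$, choose a ring with $u\in[\kappa_0\log T,2\kappa_0\log T]$, and take $n=\lceil C_0u\rceil$. Then $\tau=O(T^{1-2\gamma}\log T)$, so $T\ge\tau^2$. The last bound in (4) is at least $T^{-2C_0(C_0+1)\kappa_0-o(1)}$, which exceeds $\eta$ for small $\kappa_0$. Theorem 1 gives a median of at least $c_0T^{c_0\kappa_0-1/2}$. Comparing exponents yields $c_0\kappa_0\le(2p+1)(1/2-\gamma)$. ∎

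**Shuffled labels.** Let $N$ be even, and place $N/2$ values $+1$ and $N/2$ values $-1$ on the ring in uniformly random order. With $\phi_v=\sqrt2\cos(2\pi v/N)$, the spectral expansion of $\nu$ gives $\nu\ge cN^2(\mathbb E_\pi[\xi\phi])^2$. By the central limit theorem for sampling without replacement, $\sqrt N\,\mathbb E_\pi[\xi\phi]$ is asymptotically standard normal. For most placements on a large ring, Theorem 1 therefore gives error $e^{\Omega(N)}/\sqrt T$ in the setting of Corollary 1.

**Local steps.** On the complete graph with uniform resampling and balanced values $\xi_v=\pm1$, we have $\nu=1$. For large $K$, $\eta=1/(4\sqrt T)$ and $T\ge e^{CK^2}$, Theorem 1 gives an instance with error $e^{\Theta(K^2)}/\sqrt T$.

## VII. Conclusion

Correlated sampling can inflate the LoRA factors exponentially on a convex quadratic problem. The quantity $\eta^2K^2\tau T$ governs the worst case, both in the construction and asymptotically on the regular class. The lower bound concerns the plain gradient updates analyzed in [1]. It does not cover AdamW or weight decay, and its constants are not optimized. It remains open whether, with a logarithmic mixing time, the growth can continue until $\mathcal E_T$ no longer tends to zero.

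## References

[1] X. Chen, R. Bhagat, G. Ayache, R. Bitar, Y. Gong, and S. El Rouayheb, "RW-LoRA: Communication-efficient decentralized LoRA fine-tuning via random walks," arXiv:2609.00078, 2026.

[2] E. J. Hu et al., "LoRA: Low-rank adaptation of large language models," *ICLR*, 2022.

[3] M. Even, "Stochastic gradient descent under Markovian sampling schemes," *ICML*, 2023.

[4] S. Mu and D. Klabjan, "On the convergence rate of LoRA gradient descent," *ICML*, 2026.

[5] R. Wang, C. Liu, and J. C. S. Lui, "On the convergence of stochastic low-rank adaptation," arXiv:2607.21975, 2026.

[6] C. Shou and Y. Lei, "High-probability generalization analysis of LoRA training by SGD," arXiv:2612.06649, 2026.

[7] N. Razin and N. Cohen, "Implicit regularization in deep learning may not be explainable by norms," *NeurIPS*, 2020.

[8] D. Sarkar, A. Chakrabartty, and V. Aggarwal, "High-probability PL-SGD with Markovian noise: Optimal mixing and tail dependence," arXiv:2606.26316, 2026.

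[9] Z. Li, T. Wang, and S. Arora, "What happens after SGD reaches zero loss? A mathematical framework," *ICLR*, 2022.

[10] G. S. Katzenberger, "Solutions of a stochastic differential equation forced onto a manifold by a large drift," *Ann. Probab.*, 1991.

[11] A. Benveniste, M. Métivier, and P. Priouret, *Adaptive Algorithms and Stochastic Approximations*. Springer, 1990.

[12] H. J. Kushner, *Approximation and Weak Convergence Methods for Random Processes*. MIT Press, 1984.

[13] B. Dherin, "Implicit biases in multitask and continual learning from a backward error analysis perspective," arXiv:2311.00235, 2023.

[14] J. Sweeney, "The geometry of sequential learning: Lie-bracket prediction of transfer order," arXiv:2606.24993, 2026.

[15] R. M. Murray and S. S. Sastry, "Nonholonomic motion planning: Steering using sinusoids," *IEEE Trans. Autom. Control*, 1993.

[16] D. A. Levin and Y. Peres, *Markov Chains and Mixing Times*, 2nd ed. AMS, 2017.

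## Appendix A. Proof of Theorem 2

We first follow the iterates until they reach $\mathcal M$. We then decompose their increments to identify the drift along $\mathcal M$. Finally we sum the squared gradients. All estimates are quantitative, because Appendix B uses them again.

Throughout, we condition on $z_0$ and put $S=\eta^2KT$ and $\delta=\eta^{2/5}$. Assumption 1 gives
$$\sum_i\|H_i\|_{\rm op}^2\le1,\qquad \operatorname{tr}G(z)=\|J(z)\|^2\le\|z\|^2,\qquad|\zeta_v|\le2 .$$
Let $D\ge2$ bound $K\tau$, $S$, $M$ and the dimension of $z$. We write $O_*(x)$ for a quantity bounded by $D^Cx$. We assume $\eta\le D^{-C}$ for a sufficiently large absolute $C$.

### A. Useful Lemmas

Let $o_t=(v_{\lfloor t/K\rfloor},\,t\bmod K)$. Means of functions of $o_t$ are taken under $\pi\otimes\mathrm{Unif}$.

**Lemma 1.** *For $\psi$ of mean zero, put $\bar\psi(v)=\sum_k\psi(v,k)$ and*
$$\check\psi(v,k)=\sum_{k'>k}\psi(v,k')+\sum_{j\ge1}P^j\bar\psi(v).$$
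*Then $\|\check\psi\|_\infty\le CK\tau\|\psi\|_\infty$, and there are martingale differences $\Delta_t$ with*
$$\psi(o_t)=\Delta_t+\check\psi(o_{t-1})-\check\psi(o_t),\qquad t\ge1. \tag{5}$$

*Proof.* The norm bound follows from $\|P^j\bar\psi\|_\infty\le2^{1-\lfloor j/\tau\rfloor}\|\bar\psi\|_\infty$. The definition gives $\mathbb E[\psi(o_t)+\check\psi(o_t)\mid o_{t-1}]=\check\psi(o_{t-1})$, which is (5). ∎

Define $\chi_0=0$ and $\chi_{t+1}=(1-\eta)\chi_t+\eta\zeta_t$. Let $\mathcal A$ be the event that $|\chi_t|\le\delta$ for all $t\le KT$.

By (5) and summation by parts, $\chi_t$ is $O_*(\eta)$ plus a martingale sum whose squared increment bounds total $O_*(\eta)$. Azuma's inequality and a union bound give $\Pr(\mathcal A)\ge1-\eta$.

**Lemma 2.** *Work on $\mathcal A$, let $2\le\rho\le D$, and put $\tilde z_t=z_t-J(z_t)\chi_t$. If $\|z_t\|\le\rho$, then $\|\tilde z_t-z_t\|\le\rho\delta$ and*
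$$\tilde z_{t+1}=\tilde z_t-\eta\nabla F(\tilde z_t)+O(\rho^C\eta\delta). \tag{6}$$
*If $\|z_j\|\le\rho$ and $G(z_j)\succeq\mu I$ for $t_0\le j<t$, where $0<\mu\le1$, then*
$$|e_t|\le(1-\eta\mu)^{t-t_0}|e_{t_0}|+\rho^C\delta/\mu. \tag{7}$$

*Proof.* Since $J$ is linear, (2) gives
$$\tilde z_{t+1}-\tilde z_t=-\eta\nabla F(z_t)+\eta J(z_t)\chi_t-\big(J(z_{t+1})-J(z_t)\big)\chi_{t+1}.$$
This implies (6). Expanding the quadratic map $e$ gives
$$e(\tilde z_{t+1})=(I-\eta G(z_t))\,e(\tilde z_t)+O(\rho^C\eta\delta).$$
Iterating proves (7). ∎

**Lemma 3.** *There is an absolute constant $C_1$ with the following property. Let $z_*\in\mathcal M$ satisfy $G(z_*)\succeq2\mu I$, where $0<\mu\le1$. Suppose that the gradient flow from $z_0$ has norm at most $\rho-1$ on $[0,s_0]$, where $\rho\ge2$, and is within $\epsilon_0\le(\mu/\rho)^{2C_1}$ of $z_*$ at time $s_0$. Assume*
$$D\ge\max\{1/\epsilon_0,\ e^{\rho^2(1+s_0)},\ 1/S\},$$
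*and set $t_1=\lfloor s_0/\eta\rfloor+\lceil\log(1/\eta)/(\mu\eta)\rceil$. Then $t_1<KT$. On $\mathcal A$, we have $\|z_t\|\le\rho$ and $|e_t|\le2$ for $t\le t_1$, and*
$$\|z_{t_1}-z_*\|\le(\rho/\mu)^{C_1}\epsilon_0,\qquad|e_{t_1}|\le D\delta,\qquad \eta\sum_{t<t_1}\|\nabla F(z_t)\|^2=F(z_0)+O_*(\eta^{1/5}).$$

*Proof.* We have $\eta t_1=O_*(\log(1/\eta))$, so $t_1<KT$. By (6) and Gronwall's inequality, $z_t$ is within $O_*(\delta)$ of the flow until $t_0=\lfloor s_0/\eta\rfloor$. Along the flow, $|e|\le|\bar y|\le1$. Thus $\|z_{t_0}-z_*\|\le2\epsilon_0$ and $|e_{t_0}|\le2\rho\epsilon_0$.

In the ball of radius $\mu/(2\rho)$ about $z_*$, we have $\|z\|\le\rho$ and $G\succeq\mu I$. Until $t_1$ or the first exit from this ball, (6) and (7) bound the displacement from $z_{t_0}$ by
$$\rho^C\mu^{-2}\big(\epsilon_0+\delta\log(1/\eta)\big)\le2\rho^C\mu^{-2}\epsilon_0 .$$
For large $C_1$ this excludes an exit and proves the first estimate. The second follows from (7). For the third, sum
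$$F(\tilde z_{t+1})-F(\tilde z_t)=-\eta\|\nabla F(z_t)\|^2+O(\rho^C\eta\delta).\qquad∎$$

### B. Decomposition of the Increments

Define
$$\Sigma=\mathbb E_\pi[\zeta\zeta^\top],\qquad\Lambda=\tfrac12\Sigma+\sum_{j\ge1}\mathbb E_\pi[\zeta_{v_0}\zeta_{v_j}^\top].$$
Where $G\succ0$, let $\Pi=I-JG^{-1}J^\top$, and let $Y$ solve $GY+YG=KG\Lambda$. On $\mathcal M$, $\Pi$ is the projection onto the tangent space. The drift is
$$\mathsf d=\Pi\mathsf f,\qquad \mathsf f(z)=\sum_{i,j}Y_{ij}(H_jH_i-H_iH_j)z-\tfrac12\sum_{i,j}\Sigma_{ij}H_iH_jz. \tag{8}$$
In an eigenbasis of $G$, we have $Y_{ij}=K\Lambda_{ij}\lambda_i/(\lambda_i+\lambda_j)$. Hence $\|Y\|\le K\|\Lambda\|$, and Cauchy–Schwarz gives
$$\|\mathsf d(z)\|\le\beta\|z\|,\qquad\beta:=2K\|\Lambda\|+\tfrac12\|\Sigma\|\le CK\tau. \tag{9}$$

Let $U_D=\{z:\|z\|\le D,\ G(z)\succeq I/D\}$.

**Lemma 4.** *In the setting of Lemma 3, let $t_2$ be the first $t\ge t_1$ with $z_t\notin U_D$, capped at $KT$. Put $\theta_1=\eta^2t_1$. With probability $1-O_*(\delta)$, we have $|e_t|=O_*(\delta)$ on $[t_1,t_2]$, and there is a Lipschitz curve $x:[\theta_1,\eta^2t_2]\to\mathcal M$ with*
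$$x(\eta^2t)=z_t+O_*(\eta^{1/5}),\qquad\dot x=\mathsf d(x)+O_*(\eta^{1/5})\ \text{ a.e.}, \tag{10}$$
$$\eta\sum_{t_1\le t<t_2}\|\nabla F(z_t)\|^2=\int K\operatorname{tr}\big(\Lambda G(x)^2\big)\,d\theta+O_*(\eta^{1/5}). \tag{11}$$

*Proof.* On $\mathcal A$, the bound on $e_t$ follows from (7). We stop all sums at $t_2$, or earlier if that bound fails. On $\mathcal A$ the extra stopping has no effect.

All functions below are built from polynomials, $G^{-1}$, and the inverse of $Q\mapsto GQ+QG$. Their derivatives of any fixed order are therefore $O_*(1)$ on $U_{2D}$. This set contains the $1/(6D^2)$-neighborhood of $U_D$.

*Step 1: averaging.* Write $V_i\Psi=\langle\nabla\Psi,H_iz\rangle$ and $V\Psi=(V_i\Psi)_i$. Suppose that $V\Psi=O_*(|e|)$. Taylor's formula gives
$$\Psi(z_{t+1})-\Psi(z_t)=\eta\langle\zeta_t-e_t,V\Psi\rangle+\frac{\eta^2}2\sum_{i,j}\zeta_{t,i}\zeta_{t,j}\nabla^2\Psi[H_iz_t,H_jz_t]+O_*(\eta^2\delta),$$
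$$V_j\Psi(z_{t+1})-V_j\Psi(z_t)=\eta\sum_i\zeta_{t,i}V_iV_j\Psi+O_*(\eta\delta),$$
with derivatives evaluated at $z_t$.

Apply (5) to $\zeta$ and sum by parts. The sum of $\eta\langle\zeta_t,V\Psi\rangle$ becomes
$$\eta\sum_t\langle\Delta_t,V\Psi(z_t)\rangle+\eta^2\sum_t\sum_{i,j}\zeta_{t,i}\,\check\zeta_j(o_t)\,V_iV_j\Psi(z_t)+O_*(\delta).$$
The point $z_t$ is determined by $o_0,\dots,o_{t-1}$, and there are at most $D\eta^{-2}$ steps. So the first sum is a martingale of variance $O_*(\delta^2)$.

The formula in Lemma 1 shows that $\zeta\check\zeta^\top$ has mean $K\Lambda-\Sigma/2$. Apply (5) again to replace $\zeta\check\zeta^\top$ and $\zeta\zeta^\top$ by their means. These terms carry a factor $\eta^2$, so the cost is $O_*(\eta)$ plus a martingale of variance $O_*(\eta^2)$. Finally,
$$V_iV_j\Psi=\nabla^2\Psi[H_iz,H_jz]+\langle\nabla\Psi,H_jH_iz\rangle. \tag{12}$$
By Doob's inequality, with probability $1-O_*(\delta)$ and uniformly in $t\in[t_1,t_2]$,
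$$\Psi(z_t)-\Psi(z_{t_1})=\sum_{t_1\le k<t}\big(-\eta\langle e,V\Psi\rangle+\eta^2\mathcal L\Psi\big)(z_k)+O_*(\eta^{1/5}), \tag{13}$$
where
$$\mathcal L\Psi=K\sum_{i,j}\Lambda_{ij}V_iV_j\Psi-\tfrac12\sum_{i,j}\Sigma_{ij}\langle\nabla\Psi,H_iH_jz\rangle .$$

*Step 2: corrected coordinates.* Let $\ell$ be a coordinate unit vector and put $\mathsf p=G^{-1}J^\top\ell$. Since $V_je_k=G_{jk}$, the function $\Psi_1=\langle\ell,z\rangle-\langle\mathsf p,e\rangle$ satisfies
$$V\Psi_1=R_1e,\qquad (R_1)_{jk}=-V_j\mathsf p_k .$$
Let the symmetric matrix $Q$ solve $GQ+QG=-(R_1+R_1^\top)$, and put $\Psi=\Psi_1+\frac12e^\top Qe$. Then $R=R_1+GQ$ is skew-symmetric, and $V\Psi-Re$ is a quadratic form in $e$ with smooth coefficients. It follows that
$$\langle e,V\Psi\rangle=O_*(|e|^3),\qquad\nabla\Psi=\Pi\ell+O_*(|e|),\qquad V_iV_j\Psi=-(GR)_{ij}+O_*(|e|).$$

Put $\Omega_{ij}=\langle\Pi\ell,(H_jH_i-H_iH_j)z\rangle$. Antisymmetrizing (12) gives $-(GR+RG)=\Omega+O_*(|e|)$. In an eigenbasis of $G$ at the point considered, this yields
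$$V_iV_j\Psi=\frac{\lambda_i}{\lambda_i+\lambda_j}\Omega_{ij}+O_*(|e|).$$
Thus $\mathcal L\Psi=\langle\ell,\mathsf d\rangle+O_*(|e|)$. Moreover $\eta\sum_t|e_t|^3=O_*(\delta^3/\eta)=O_*(\eta^{1/5})$. Applying (13) to every coordinate gives
$$z_t=z_{t_1}+\eta^2\sum_{t_1\le k<t}\mathsf d(z_k)+O_*(\eta^{1/5}). \tag{14}$$

*Step 3: a curve on $\mathcal M$.* Let $z\in U_{2D}$ with $|e(z)|\le D^{-C}$. By contraction, the equation
$$e(z+J\gamma)=e(z)+G\gamma+h(J\gamma)=0$$
has a unique small solution $\gamma(z)=O_*(|e|)$. Differentiating the equation shows that the map $z\mapsto z+J\gamma(z)\in\mathcal M$ has derivative $\Pi+O_*(|e|)$.

Apply this map to the linear interpolation, in the time $\theta=\eta^2t$, of the main term in (14). The resulting curve satisfies (10).

For (11), use (13) with $\Psi=F$. Here $VF=Ge$, $\langle e,VF\rangle=\|\nabla F\|^2$, and $\mathcal LF=K\operatorname{tr}(\Lambda G^2)+O_*(|e|)$. ∎

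### C. Telescoping

By (9), (10) and Gronwall's inequality,
$$\|x(\theta)\|\le\big(\|z_{t_1}\|+O_*(\eta^{1/5})\big)e^{\beta\theta}. \tag{15}$$
Suppose that
$$\mathcal M\cap\{\|z\|\le(\|z_*\|+1)e^{\beta S}\}\subseteq U_{D/2}. \tag{16}$$
Then (10) gives $z_{t_2}\in U_D$, and hence $t_2=KT$.

Within one hop, $\nabla F$ changes by $O_*(\eta)$. Its squared norm therefore changes by $O_*(\eta)$ before $t_1$, and by $O_*(\eta\delta)$ afterwards. So $\eta KT\mathcal E_T$ differs from $\eta\sum_{t<KT}\|\nabla F(z_t)\|^2$ by $O_*(\delta)$. Whenever $t_2=KT$, Lemmas 3 and 4 give
$$\eta KT\,\mathcal E_T=F(z_0)+\int_{\theta_1}^SK\operatorname{tr}\big(\Lambda G(x)^2\big)\,d\theta+O_*(\eta^{1/5}). \tag{17}$$
The integrand is at most $\frac\beta2\|x\|^4$. By (15),
$$\eta KT\,\mathcal E_T\le F(z_0)+\tfrac18\big(\|z_{t_1}\|+O_*(\eta^{1/5})\big)^4\big(e^{4\beta S}-1\big)+O_*(\eta^{1/5}). \tag{18}$$

For Theorem 2, take $z_*=z_\infty$. Assumption 2 supplies $\rho$ and $\mu$, and we can make $\epsilon_0$ arbitrarily small by increasing $s_0$. By compactness, some $D$ independent of $T$ satisfies (16) and the hypotheses of Lemma 3. Letting $T\to\infty$ in (18) proves the theorem. ∎

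## Appendix B. Proof of Theorem 1

From now on $z_*$ is the point defined after (3). We choose $C_0$ last, larger than all the absolute constants that arise. Note that $n\ge C_0$.

### A. Reaching the Spiral

**Lemma 5.** *At rank one, $G\succeq e^{-Cn}I$ on $\mathcal M\cap\{\|z\|\le e^n\}$, and $G(z_*)\succeq n^{-C}I$. Also $G\succ0$ on all of $\mathcal M$.*

*Proof.* On $\mathcal M$, the Jacobian of $h$ with respect to $(b,a_2)$ is square and block triangular. Given a prescribed change of $h$, the anchor determines $db_0$ after division by $a_0/2$. The spiral equations then read
$$dm_k=q\,dm_{k-1}+10n^2\epsilon_k/a_0,$$
where $\epsilon_k$ is the prescribed change of the $k$th pair. The rotation equations determine $da_2$, with inverse norm $5/|m|$. So this Jacobian is invertible.

Suppose $\|z\|\le e^n$. Then $|a_0|,|b_0|\ge e^{-n}$, and $|q|^n=|a_0m|\le\|z\|^2$. Thus $2^{-1/2}\le|q|\le e^2$, and the inverse has norm at most $e^{Cn}$. At $z_*$ we have $q=a_0=m=1$, and the norm is at most $n^C$. ∎

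At rank $r$, the coordinates $a_0,b_0$ become vectors in $\mathbb R^r$. For a unit vector $\ell\in\mathbb R^r$, define the isometry $\iota_\ell(b,a)=(b\ell^\top,\ell a^\top)$.

**Lemma 6.** *There is an absolute $c_1>0$ such that, for $\sigma$ small enough in terms of $r$, the following holds with probability at least $0.98$. By a time $s_0\le C\log(1/\sigma)$, the gradient flow comes within $3\sigma^{c_1}$ of some $\iota_\ell z_*$, and until then its norm is at most $2$.*

*Proof.* With probability at least $0.98$, initially $|a_0|\ge\sigma/200$ and $\|A\|\le20\sqrt r\sigma$. Let $z'$ collect all coordinates other than $a_0,b_0$, and put
$$p_+=\tfrac12|a_0+b_0|,\qquad p_-=\tfrac12|a_0-b_0|+\|z'\| .$$
The anchor contributes $\frac18(\langle a_0,b_0\rangle-1)^2$ to $F$. The other measurements have mean label zero and no $a_0b_0$ term. Their contribution to $\nabla F$ thus has norm at most $\|z\|^2\|z'\|$. While $p_+\le1$, we get
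$$\dot p_+\ge\tfrac14p_+(1-p_+)-\|z\|^2p_-,\qquad\dot p_-\le2\|z\|^2p_- .$$

Consider the period during which $\sigma/400\le p_+\le1-\sigma^{c_1}$ and $p_-\le\sqrt\sigma$. There $\|z\|^2\le2p_+^2+2p_-^2\le802p_+$. For $c_1\le1/4$ and small $\sigma$, it follows that
$$\dot p_+\ge\tfrac18p_+(1-p_+),\qquad\dot p_-\le C'p_-\,\frac{\dot p_+}{1-p_+},$$
with an absolute $C'\ge1$. Take $c_1=1/(4C')$. Integration gives $p_-\le40\sqrt r\,\sigma^{3/4}<\sqrt\sigma$. The period therefore ends with $p_+=1-\sigma^{c_1}$, after time $O(\log(1/\sigma))$. Take $\ell$ in the direction of $a_0+b_0$. ∎

Let $r=1$. By the symmetry $z\mapsto-z$, we may assume $\ell=1$. Apply Lemma 3 with
$$\rho=3,\qquad \mu=n^{-C},\qquad \epsilon_0=3\sigma^{c_1},\qquad D=(e^nK\tau/\sigma)^C .$$
Its hypotheses follow from (4). Near $z_*$, the residual of the gradient flow decays at rate at least $\mu$, so its remaining path has length at most $\rho^2\epsilon_0/\mu$. This also verifies Assumption 2, with $\|z_\infty\|\le2$.

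The matrices $\Lambda$ and $\Sigma$ are supported on the indices $\{1,2\}$, where all their entries equal $\nu/8$ and $\nu_0/4$, respectively. Hence $\beta\le K\nu$ and $\beta S\le u$. The radius in (16) is at most $e^{n/4}$, so Lemma 5 gives (16).

With probability at least $0.9$, we now have (10), (17) and (18) on the whole horizon. By the choice of $C_0$, we may also assume that
$$\|x(\theta_1)-z_*\|\le\frac1{100n},\qquad K\nu\theta_1\le1,\qquad\|x\|\le e^{n/4},$$
and that every $O_*(\eta^{1/5})$ term is below any prescribed absolute constant.

The upper bound in (a) is (18). Under independent sampling $\beta\le K$, so $\beta S\le u/\nu$, and the same argument proves (b).

### B. The Drift on the Spiral

On $\mathcal M$, the vectors $H_1z$ and $H_2z$ have only an $a_2$-component, equal to $m/5$ and $2\mathrm im/5$. The other $H_iz$ have no such component. So $G$ has a separate diagonal block with entries $\lambda_1=|m|^2/25$ and $\lambda_2=4|m|^2/25$. Therefore
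$$Y_{12}-Y_{21}=-\frac{3K\nu}{40},\qquad K\operatorname{tr}(\Lambda G^2)=\frac{17K\nu}{5000}|m|^4. \tag{19}$$

For a direction $\mathsf v$, let $m(\mathsf v)$ be the value of the linear form $m$ on it. Symmetry of the $H_i$ gives
$$\langle H_1H_2z,\mathsf v\rangle=\tfrac2{25}\langle\mathrm im,m(\mathsf v)\rangle=-\langle H_2H_1z,\mathsf v\rangle,\qquad\langle(H_1^2+H_2^2)z,\mathsf v\rangle=\tfrac15\langle m,m(\mathsf v)\rangle .$$
Substituting in (8),
$$\langle\mathsf f,\mathsf v\rangle=\big\langle(\mathrm i\omega-\kappa)m,\ m(\mathsf v)\big\rangle,\qquad\omega=\frac{3K\nu}{250},\quad\kappa=\frac{\nu_0}{40}. \tag{20}$$
The rotation rate $\omega$ grows with the correlation of the labels, while the contraction rate $\kappa$ does not.

Define
$$E=|a_0m|=|q|^n,\qquad \mathcal I=\|a\|^2-\|b\|^2 .$$
Consider the region of $\mathcal M$ where
$$b_0>0,\qquad-1/n<\alpha<1,\qquad|\mathcal I|<E. \tag{21}$$
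There $E\ge1/4$, and $|q|^k\le4E$ for $k\le n$. By (3), $w_k=b_0(q^k-1)/n$ for $k<n$ and $w_n=b_0(q^n-1)$. Together with $|m|\le\sqrt2\|b\|$, this gives $\|b\|\asymp|m|$. Also $\|a\|\asymp a_0$, so $\|a\|\|b\|\asymp E$. Since $|\mathcal I|<E$,
$$\|a\|^2\asymp\|b\|^2\asymp|m|^2\asymp E, \tag{22}$$
with absolute constants.

The tangent plane is spanned by the rescaling direction $g=(-b,a)$ and by $\mathsf t=\frac1n\partial z/\partial\alpha$, taken at fixed $b_0$. Differentiating (3) gives $\|\mathsf t\|\le C\sqrt E$. Choose $\lambda$ so that $\mathsf v=\mathsf t-\lambda g$ is orthogonal to $g$. Then $|\lambda|\le C$, $0<\|\mathsf v\|^2\le CE$, and
$$m(\mathsf v)=m\Big(\frac{1+\mathrm i}q+\lambda\Big)=m\Big(\frac{1+2\alpha+\mathrm i}{|q|^2}+\lambda\Big).$$
Since $1/2\le|q|^2\le5$ and $K\nu\ge C_0$, equation (20) yields
$$\langle\mathsf f,\mathsf v\rangle\ge|m|^2(\omega/5-C\kappa)\ge cK\nu E .$$

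The function $E$ is constant along $g$, and its derivative along $\mathsf v$ is $E(1+2\alpha)/|q|^2\ge E/2$. The coefficient of $\mathsf v$ in $\mathsf d=\Pi\mathsf f$ is $\langle\mathsf f,\mathsf v\rangle/\|\mathsf v\|^2\ge cK\nu$. Also $\nabla\mathcal I=2g$ is tangent, so the derivative of $\mathcal I$ along $\mathsf d$ is $2\langle\mathsf f,g\rangle=2\kappa|m|^2$.

Absorbing the error in (10), we conclude that, while $x$ is in the region (21),
$$\dot E\ge cK\nu E,\qquad|\dot{\mathcal I}|\le CE\le\tfrac12\dot E. \tag{23}$$

### C. Exponential Growth

At time $\theta_1$ we have $|\alpha|\le1/(50n)$, $E\ge1/2$ and $|\mathcal I|\le1/10$. The curve cannot leave (21), for the following reasons.

- The identity $a_0b_0=1$ keeps $b_0$ positive.
- By (23), $E$ increases, and hence so does $\alpha$.
- The value $\alpha=1$ would give $E=5^{n/2}$, whereas $E\le\|x\|^2\le e^{n/2}$.
- By (23), $|\mathcal I|\le1/10+(E-1/2)/2<E$.

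Therefore $E(\theta)\ge\frac12e^{cK\nu(\theta-\theta_1)}$ on $[\theta_1,S]$. Since $K\nu S=u$ and $K\nu\theta_1\le1$, relations (10) and (22) give the bound on both factors.

Finally, $F(z_0)=1/8$. By (17), (19) and (22),
$$\eta KT\,\mathcal E_T\ge\frac1{10}+c\int_{\theta_1}^SK\nu\,E^2\,d\theta\ge c_0e^{c_0u}.$$
This proves (a) at rank one.

### D. Higher Rank and Full Fine-Tuning

Fix $n,r,K,\xi$ and the walk. Let $x^0$ be the exact rank-one solution of $\dot x=\mathsf d(x)$ from $z_*$. By (9) and Lemma 5, it exists on $[0,n/(C_0K\nu)]$. It satisfies the estimates above with no error terms.

The isometry $\iota_\ell$ commutes with every $H_i$. It therefore preserves $h$ and $G$, and maps $x^0$ to a solution at rank $r$. On a fixed neighborhood of this compact orbit, $G$ is uniformly positive definite and $\mathsf d$ is Lipschitz. By orthogonal symmetry, the constants do not depend on $\ell$.

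Apply Lemmas 6, 3 and 4, with $D$ so large that $U_{D/2}$ contains this neighborhood. Let $\eta\to0$ for fixed $\sigma$. By (10) and Gronwall's inequality, $x$ stays within $O(\sigma^{c_1})+o(1)$ of $\iota_\ell x^0$, with an implied constant independent of $\sigma$. For small $\sigma$ this excludes an exit, so $t_2=KT$ and (17) applies. Part (a) follows by continuity, after adjusting $c_0$ and $C_0$ by absolute factors.

For (c), each of $X_0,X_1,X_2$ is orthogonal to all the other measurement matrices, and the spiral labels are zero. Hence $W_t-W_0$ stays in the span of these three matrices. For $i\le2$, a gradient step replaces $\langle X_i,W_t-W_0\rangle$ by a convex combination of itself and a label in $[-1/2,1/2]$. Thus
$$\|W_t-W_0\|^2\le\frac14\sum_{i=0}^2\|X_i\|^{-2}=\frac14\Big(4+\frac{25}3+\frac{25}{12}\Big)<4 .\qquad∎$$
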